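# Near-Separable Non-negative Matrix Factorization with Error Proportional to the Total Noise, for Bounded Load Ratio and Any Conditioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X=WH+N$, where $H$ is non-negative, has $r$ rows and has unit column sums. Suppose that each column of $W$ has $p$ pure copies in $WH$ and that each row of $H$ sums to at most $Lp$. We give a deterministic polynomial-time algorithm that selects at most $r$ columns of $X$ and reconstructs $X$ from them with entrywise $L_1$ error $O(L^2\log 2L)\,\|N\|_{1,1}$. The factor is independent of $r$ and of the size of $X$, and nothing is assumed about $W$ or $N$. If the pure copies are free of noise, the factor improves to $O(L\log 2L)$, and achieving $O(L^{1-\epsilon})$ is NP-hard. The algorithm adds a row-sum constraint to the linear program of Nagpal, Sharma, Garg and Kumar and rounds its solution by eliminating states of a Markov chain.

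**KEYWORDS:** Non-negative matrix factorization, separability, LP rounding

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) approximates a data matrix $X\in\mathbb R^{m\times n}$ by a product $WH$ of non-negative matrices with a small inner dimension $r$. The general problem is intractable. With entrywise $L_1$ error it is NP-hard even for $r=1$ [21].

Exact NMF becomes tractable under separability, which requires the columns of $W$ to occur among the data [2]. These columns are the pure pixels of hyperspectral unmixing and the anchor words of topic modeling. The standard guarantees for noisy separable data have two limitations. They measure noise by its worst column, and they require this noise to be small compared with a conditioning parameter of $W$. One outlier, or two similar basis columns, can make them inapplicable.

Nagpal, Sharma, Garg and Kumar [20] addressed the first limitation with a linear program (LP) that minimizes the total error. They select columns by the row sums of its solution. They proved correctness for noiseless data without duplicates, and their experiments showed a sensitivity to near-duplicate columns. Their work raises the following question: *when can one efficiently find $r$ columns whose total error is within a constant factor of the total noise?*

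We show that one parameter suffices for such a guarantee. Call the $k$-th row sum of $H$ the *load* of the $k$-th basis column. If every basis column has $p$ pure copies and load at most $Lp$, we call $L$ the *load ratio*. It is constant when each basis column has $\Omega(n/r)$ pure copies and load $O(n/r)$. If each has $\delta n$ pure copies, we can take $L=1/\delta$ whatever the loads are.

Our main result, Theorem 3.1, finds at most $r$ columns with error $O(L^2\log 2L)$ times the total noise. The matrix $W$ may be rank deficient or arbitrarily ill-conditioned, and the noise may be adversarial and of any size. To our knowledge, no earlier polynomial-time method attains a constant factor with $r$ columns, even for constant $L$. We also prove that an essentially linear dependence on $L$ is unavoidable.

Section 2 states the model and reviews earlier algorithms. Section 3 presents the method and its analysis, Section 4 proves the lower bounds, and Section 5 lists open questions.

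## 2 SEPARABLE NON-NEGATIVE MATRIX FACTORIZATION

We write $\|\cdot\|$ for the $L_1$ norm of a vector and $\|\cdot\|_{1,1}$ for the sum of the absolute entries of a matrix. The columns of $X,W,H,N$ are $x_j,w_k,h_j,n_j$. The submatrix with columns in $K$ is $X_K$, and $\delta_i$ is the $i$-th unit vector. A matrix is *stochastic* if it is non-negative and its columns sum to one.

**Near Separable NMF with total noise:** Given $r$ and a rational matrix $X=WH+N$, find a set $K$ of at most $r$ indices and a matrix $\hat H\ge0$ for which $\|X-X_K\hat H\|_{1,1}$ is comparable to $\|N\|_{1,1}$.

**Assumption-1:** The matrix $H\in\mathbb R^{r\times n}$ is stochastic. This is the usual normalization, also made in [20].

**Assumption-2:** For each $k$ there is a set $J_k$ of $p\ge1$ indices with $h_j=\delta_k$ for $j\in J_k$. Every row sum of $H$ is at most $Lp$.

We put $J=\bigcup_kJ_k$. Necessarily $L\ge1$, and every normalized separable model satisfies Assumption-2 with $p=1$ and $L=n$. A nearly pure column can be counted as pure by moving its impurity into $N$.

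### 2.1 Algorithms for Near Separable NMF

**AGKM:** Suppose each column has noise at most $\epsilon$, and each column of $W$ is at distance at least $\alpha$ from the convex hull of the others. Arora et al. [2] obtain error $O(\epsilon/\alpha)$ per column when $\epsilon$ is below a constant multiple of $\alpha^2$. If only the total noise is known, this requires the noise of the entire matrix to be $O(\alpha^2)$, and the resulting bound loses a factor of order $n/\alpha$.

**Hottopixx and LPSepNMF:** The LP of Bittorf et al. [6] and its refinements [10, 12, 18] also use worst-column noise and conditioning. Gillis and Luce [12] additionally handle outliers by examining row weights of the LP solution, under geometric conditions on the outliers.

**SPA, SNPA and XRAY:** The robustness theorems for SPA [13] and SNPA [11] need the same two kinds of hypotheses. Kumar and Sindhwani [14] give a version of XRAY for the $L_1$ loss and prove it correct on exactly separable data.

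**Methods using many pure columns:** Repeated nearly pure columns are exploited in [4, 5, 19], and the first half of Assumption-2 comes from that line of work. Those analyses allow large noise that cancels under averaging, but they require separation or dominance properties of $W$. Their guarantees are incomparable with ours.

**Sparse convex hulls:** Blum, Har-Peled and Raichel [7] need no conditioning. They approximate a convex hull in Euclidean Hausdorff distance, using more points than the optimum does.

**$L_1$ optimization:** The program of [20] is
$$\min_{C,a}\ \|X-XC\|_{1,1}\quad\text{subject to}\quad 0\le c_{ij}\le a_i,\qquad \sum_i a_i\le r.\tag{1}$$
The $r$ rows of $C$ with the largest sums are kept. No guarantee under noise is given there.

## 3 NEAR SEPARABLE NMF USING LOAD-CONSTRAINED $L_1$ OPTIMIZATION

The method has two positive integer parameters, $q$ and $M$. It first groups nearby columns, as in the filtering step for $k$-median [8, 15].

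For each $j$, let $B_j$ index $q$ columns nearest to $x_j$, including $j$ itself, and put $R_j=\max_{i\in B_j}\|x_i-x_j\|$. Scan the indices in order of non-decreasing $R_j$. Keep $j$ if $B_j$ is disjoint from the sets of all indices kept earlier. Let $T$ be the set of kept indices. For $s\in T$ define
$$z_s=\frac1q\sum_{j\in B_s}x_j,\qquad \rho_s=\|x_s-z_s\|,$$
and let $Z$ have columns $z_s$. We solve the following LP in $C\in\mathbb R^{T\times n}$, with columns $c_j$, and $a\in\mathbb R^T$:
$$\begin{aligned}
\lambda=\min\quad&\|X-X_TC\|_{1,1}+2\sum_{j=1}^n\rho^{\top}c_j\\
\text{subject to}\quad&0\le c_{sj}\le a_s,\qquad \sum_s a_s\le r,\\
&\sum_s c_{sj}=1,\qquad \sum_j c_{sj}\le Mq\,a_s .
\end{aligned}\tag{2}$$
For $q=1$ all columns are kept and $\rho=0$. In that case (2) is (1) with normalized columns and a bound on the row sums.

> **Algorithm 1: Separable NMF using load-constrained $L_1$ optimization**
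>
> **Input:** $X$, $r$, $q$, $M$. **Output:** $K$ and $\hat H$.
>
> 1. Compute $T$ and solve LP (2).
> 2. For $i,s\in T$, set
> $$P_{is}=\frac1q\sum_{j\in B_s}c_{ij},\qquad e_s=\frac1q\sum_{j\in B_s}\big(\|x_j-X_Tc_j\|+2\rho^\top c_j\big).$$
> 3. Apply the rounding of Section 3.2 to $(P,a,e)$ to obtain $K\subseteq T$.
> 4. Compute a stochastic $\hat H$ minimizing $\|X-X_K\hat H\|_{1,1}$.

The rounding differs from that of [20] for a simple reason. Several large rows of $C$ may describe the same basis column, while a small row may be indispensable. We therefore remove candidates successively and pass the weight of each to the candidates that represent it. The difficulty is that this can make the errors compound, since the same weight may be passed on many times.

### 3.1 Correctness for a Noisy Separable Matrix

**THEOREM 3.1.** *Let $X=WH+N$ satisfy Assumptions 1 and 2, with $W$ and $N$ arbitrary. With $q=\lceil p/2\rceil$ and $M=\lceil2L\rceil$, Algorithm 1 runs in deterministic polynomial time and returns $K$ with $|K|\le r$ and a stochastic $\hat H$ such that*
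$$\|X-X_K\hat H\|_{1,1}\le O(L\log 2L)\,\big(\|N\|_{1,1}+L\|N_J\|_{1,1}\big).\tag{3}$$
*The implied constant is absolute. In particular, the error is $O(L^2\log2L)\|N\|_{1,1}$.*

The noise level is not an input. The values of $p$ and $L$ need not be known either: we may assume $L\le n$, try all $q\le n$ and $M\le2n$ for which (2) is feasible, and keep the best fit.

The proof rests on a rounding theorem that involves no geometry. For a square stochastic matrix $P$ and a vector $e\ge0$, define
$$\operatorname{price}(v)=\min\{e^\top u:\ u\ge0,\ (I-P)u=v\},$$
with value $\infty$ if no such $u$ exists. This function is subadditive and positively homogeneous.

**THEOREM 3.2.** *Let $P$ be a square stochastic matrix, let $a,e\ge0$, and let $r,M$ be positive integers. Suppose that*
$$P_{ij}\le a_i,\qquad \sum_jP_{ij}\le Ma_i,\qquad\sum_ia_i\le r.\tag{4}$$
*Then there are a set $K$ with $|K|\le r$ and a stochastic matrix $\Pi$, whose rows outside $K$ vanish, such that*
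$$\sum_i a_i\operatorname{price}(\delta_i-\Pi\delta_i)\le O(\log 2M)\sum_je_j.\tag{5}$$
*For rational input they can be computed in deterministic polynomial time.*

We first bound the value of LP (2), and then deduce Theorem 3.1 from Theorem 3.2.

**Claim 1:** LP (2) is feasible and $\lambda\le\|N\|_{1,1}+18L\|N_J\|_{1,1}$.

*Proof:* Let $\sigma_k$ be the $q$-th smallest of the numbers $\|n_j\|$, $j\in J_k$. At least $p-q+1\ge p/2$ of these numbers are at least $\sigma_k$. Hence $p\sum_k\sigma_k\le2\|N_J\|_{1,1}$.

Choose $j\in J_k$ with $\|n_j\|\le\sigma_k$. There are $q$ columns within $2\sigma_k$ of $x_j$, so $R_j\le2\sigma_k$. By the construction of $T$, some $s=s(k)\in T$ has $R_s\le R_j$ and $B_s\cap B_j\ne\emptyset$. Therefore
$$\|x_{s(k)}-w_k\|\le R_s+R_j+\sigma_k\le5\sigma_k,\qquad \rho_{s(k)}\le2\sigma_k.$$
Set $c_{sj}=\sum_{k:s(k)=s}h_{kj}$ and $a_s=|\{k:s(k)=s\}|$. This is feasible because $Lp\le Mq$. Its objective value is at most
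$$\|N\|_{1,1}+\sum_k\Big(\sum_jh_{kj}\Big)(5\sigma_k+4\sigma_k)\le\|N\|_{1,1}+9Lp\sum_k\sigma_k.\qquad\square$$

**Claim 2:** The triple $(P,a,e)$ in Algorithm 1 satisfies (4). For the matrix $\Pi$ of Theorem 3.2, both $\|X-X_T\Pi C\|_{1,1}$ and $\|X-Z\Pi C\|_{1,1}$ are $O(M\log2M)\lambda$.

*Proof:* Each column $P_s$ of $P$ is an average of columns of $C$. So $P$ is stochastic and $P_{is}\le a_i$. The sets $B_s$, $s\in T$, are disjoint, which gives $\sum_sP_{is}\le Ma_i$ and $\sum_se_s\le\lambda/q$.

Consider the subadditive, positively homogeneous function
$$\psi(v)=\|Zv\|+\max\{0,-\rho^\top v\}.$$
For every $s\in T$,
$$\psi(\delta_s-P_s)\le\|z_s-X_TP_s\|+2\rho^\top P_s\le e_s .$$
It follows that $\psi\le\operatorname{price}$.

Write $\pi_s=\Pi\delta_s$. Since $\rho^\top\pi_s=\rho_s-\rho^\top(\delta_s-\pi_s)$, we have
$$\|x_s-X_T\pi_s\|\le\rho_s+\|Z(\delta_s-\pi_s)\|+\rho^\top\pi_s\le2\rho_s+\psi(\delta_s-\pi_s).$$
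The same bound holds for $\|x_s-Z\pi_s\|$. By the triangle inequality, each of the two errors is at most
$$\|X-X_TC\|_{1,1}+\sum_{s,j}c_{sj}\big(2\rho_s+\psi(\delta_s-\pi_s)\big)\le\lambda+Mq\sum_sa_s\operatorname{price}(\delta_s-\pi_s).$$
Now apply (5). $\square$

The matrix $\Pi C$ is stochastic and its rows outside $K$ vanish. Claims 1 and 2 therefore give Theorem 3.1.

### 3.2 Rounding to $r$ Columns

We now prove Theorem 3.2. Put $E=\sum_je_j$. We may assume that all $e_j$ are positive. If $E>0$, adding the mean of $e$ to each entry only doubles $E$. If $E=0$, we run the procedure with all $e_j=1$ and note that a finite price for these costs is a zero price for the original ones.

**Eliminating a state.** We call the indices *states*. The procedure maintains a set $U$ of surviving states, a stochastic matrix $P$ on $U$, and vectors $a$ and $e$ on $U$. Vectors are padded with zeros outside $U$. The function price and the number $E$ always refer to the initial data. Write
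$$g_j=\delta_j-P_j,\qquad o_j=1-P_{jj}=\sum_{i\ne j}P_{ij}.$$
We maintain the invariant $\operatorname{price}(g_j)\le e_j$.

For a state $s$ with $o_s>0$, define $\mathcal E_sv=v-(v_s/o_s)g_s$. This map sets coordinate $s$ to zero and adds $v_sP_{js}/o_s$ to each other coordinate $j$. It preserves sums and non-negativity. To *eliminate* $s$, remove it from $U$ and update simultaneously
$$a\leftarrow\mathcal E_sa,\qquad P_j\leftarrow\mathcal E_sP_j,\qquad e_j\leftarrow e_j+P_{sj}e_s/o_s.\tag{6}$$
The update of $P$ is the classical stochastic complement [17]. The new $g_j$ equals $g_j+(P_{sj}/o_s)g_s$, so the invariant is preserved. The inequalities $a-P_j\ge0$ and the sum of $a$ are also preserved.

We *charge* $a_se_s/o_s$ for this elimination. Let $K$ be the final set $U$ and let $\Pi$ be the product of all the maps applied. If $v^{(i)}$ denotes the image of $\delta_i$ just before a step, then $\delta_i-\Pi\delta_i$ is the sum over all steps of $(v^{(i)}_s/o_s)g_s$. The combination of the $v^{(i)}$ with the initial weights $a_i$ is the current vector $a$. Hence **the left side of (5) is at most the total charge**.

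There are three stages. The plan of consolidating fractional weight and then closing cheap centers comes from $k$-median rounding [8]. The main new step is Claim 4, which controls the growth of the costs $e_j$ during consolidation.

**Stage 1: states of very small weight.** Let $A=\{i:a_i<1/(2M)\}$. By (4), the rows of $P$ indexed by $A$ sum to at most $1/2$. Thus $A$ is not the set of all states, and $G=(I-P_{AA})^{-1}$ is non-negative with row sums at most 2. Eliminate all of $A$ at once, using the map
$$v\mapsto v-\sum_{s\in A}(Gv_A)_s\,g_s .$$
Its output vanishes on $A$, and it preserves sums and non-negativity. Apply it to $a$ and to the surviving columns $P_j$, increase $e_j$ by $e_A^\top G(P_j)_A$, and charge $e_A^\top Ga_A$. The invariants and the bound by the total charge hold as before.

**Claim 3:** Stage 1 charges at most $E$. Afterwards $a_i\ge1/(2M)$ for all $i\in U$, and $\sum_{j\in U}e_j\le E$.

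*Proof:* The vectors $a_A$ and $\sum_{j\notin A}(P_j)_A$ have entries at most $1/2$. Their images under $G$ have entries at most 1. So the charge and the total increase of the surviving costs are each at most $\sum_{s\in A}e_s$. The surviving entries of $a$ do not decrease. $\square$

**Stage 2: consolidation.** Each surviving state is either *active* or *frozen*. Initially all are active. With $F$ the set of frozen states, define
$$b=a-\frac16\sum_{j\in F}g_j .\tag{7}$$
Thus each frozen state lends some weight to the states that represent it. This will prevent us from eliminating a state on which the frozen states depend heavily. We use four immediate facts.

- The entries of $b$ sum to at most $r$.
- For active $i$, we have $b_i=a_i+\frac16\sum_{j\in F}P_{ij}\ge a_i\ge1/(2M)$.
- Freezing $j$ lowers $b_j$ by at most $1/6$ and lowers no other entry.
- Eliminating an active state $s$ replaces $b$ by $\mathcal E_sb$, which lowers no surviving entry.

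While some active state has $b_j\ge5/6$, we freeze one such state. When there is none, we eliminate an active state chosen by the next claim. We repeat until no active state remains. Put
$$\ell=\ln(10M),\qquad f_j=\ell+\max\{0,\ln(5/b_j)\},\qquad \Psi=\sum_{j\text{ active}}e_jf_j .$$
For active states, $\ell\le f_j\le2\ell$.

**Claim 4:** Suppose there is an active state and all active states have $b_j<5/6$. Then we can find in polynomial time an active state $s$ whose elimination lowers $\Psi$ by at least $e_s/13$.

*Proof:* For active $s$ we have $o_s\ge1-a_s>1/6$, and so $b_s/o_s<5$. Eliminating $s$ multiplies $b_j$, for any other active $j$, by $1+\xi_j$, where
$$\xi_j=\frac{b_sP_{js}}{o_sb_j}\le5 .$$
Here we used $P_{js}\le a_j\le b_j$. The new $b_j$ is less than 5, so $f_j$ falls by $\ln(1+\xi_j)\ge\xi_j/6$.

Let $y_j=e_j/b_j$. By (6), the change in $\Psi$ is at most $(e_s/o_s)D_s$, where
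$$D_s=-o_sf_s+\sum_{j}P_{sj}f_j-\frac16\sum_jP_{js}\frac{y_j}{y_s},$$
and both sums run over the active states $j\ne s$.

Set $\beta=1/(12\ell)$, so that $1/12\le\beta f_j\le1/6$. We estimate $\sum_{s\text{ active}}y_s^\beta D_s$. Expand $o_j=\sum_{i\ne j}P_{ij}$ and collect the coefficient of $P_{ij}$, for each active $j$ and each $i\ne j$.

If $i$ is frozen, this coefficient is $-y_j^\beta f_j\le-y_j^\beta/12$.

If $i$ is active, put $\tau=y_i/y_j$. By concavity, $\tau^\beta-1\le\beta(\tau-1)$. The coefficient is therefore
$$y_j^\beta\Big(f_j(\tau^\beta-1)-\frac\tau6\Big)\le y_j^\beta\Big(\big(\beta f_j-\tfrac16\big)\tau-\beta f_j\Big)\le-\frac{y_j^\beta}{12}.$$
Adding these bounds gives
$$\sum_{s\text{ active}}y_s^\beta D_s\le-\frac1{12}\sum_{s\text{ active}}y_s^\beta o_s .$$
Some $s$ thus has $D_s/o_s\le-1/12$. Compute all these ratios to within $1/400$ and take the smallest. The chosen state has $D_s/o_s\le-1/13$. $\square$

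**Claim 5:** Stage 2 charges at most $130\ell E$. At its end, $\sum_{j\in U}e_j\le780\ell E$. Moreover, the numbers $d_j=\max\{0,1-b_j\}$ satisfy
$$d_j\le\tfrac13,\qquad d_j\le\tfrac76o_j,\qquad\sum_{j\in U}d_j\ge|U|-r,\tag{8}$$
and $a_j\le7/6$ whenever $d_j>0$.

*Proof:* Let $E_{\rm el}$ be the sum of the costs of the states eliminated in this stage, each taken when it is eliminated. Let $E_{\rm fr}$ be the sum of the costs of the frozen states, each taken when it is frozen. Freezing $j$ lowers $\Psi$ by at least $e_j$, and initially $\Psi\le2\ell E$. By Claim 4,
$$E_{\rm el}/13+E_{\rm fr}\le2\ell E .$$
Eliminating $s$ charges $a_se_s/o_s\le5e_s$, so the total charge is at most $130\ell E$. It raises the total cost of the frozen states by
$$\sum_{j\in F}P_{sj}\frac{e_s}{o_s}\le6b_s\frac{e_s}{o_s}\le30e_s .$$
Their final total cost is thus at most $E_{\rm fr}+30E_{\rm el}\le780\ell E$.

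A state has $b_j\ge2/3$ just after it is frozen, and $b_j$ never decreases afterwards. This gives $d_j\le1/3$. By (7), $b_j\ge a_j-o_j/6$. Together with $a_j\ge P_{jj}=1-o_j$, this gives $d_j\le7o_j/6$. It also gives $a_j\le7/6$ when $b_j<1$. The last inequality in (8) follows from $\sum_jb_j\le r$. $\square$

**Stage 3: removing the excess.** If $|U|\le r$, we stop. Otherwise let $t=|U|-r$. By (8), at least $3t$ states have $d_j>0$, and all of these have $o_j>0$. Among them, let $S$ be a set of $3t$ states with the smallest ratios $e_j/o_j$. The weights $3d_j$ lie in $[0,1]$ and sum to at least $3t$, so
$$\sum_{j\in S}\frac{e_j}{o_j}\le\sum_{j:d_j>0}3d_j\frac{e_j}{o_j}\le\frac72\sum_{j\in U}e_j\le2730\,\ell E.\tag{9}$$
For each $j\in S$, replace $P_j$ by $\delta_j-g_j/o_j$ and $e_j$ by $e_j/o_j$. The matrix stays stochastic, the price invariant holds, and now $o_j=1$ on $S$. The inequalities $P_{ij}\le a_i$ are no longer needed.

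Below, $S$ denotes the surviving part of this set and $E_S=\sum_{j\in S}e_j$ its current cost. The averaging in the next claim is related to the hitting-time identities for random spanning forests in [3].

**Claim 6:** We can eliminate $t$ states of $S$ with total charge at most $7/2$ times the initial value of $E_S$.

*Proof:* Initially $\sum_{j\in S}a_j\le7t/2$, and eliminations within $S$ do not increase this sum. Eliminating $s$ lowers $\sum_{j\in S}o_j$ by
$$o_s+\sum_{j\in S\setminus\{s\}}P_{sj}P_{js}/o_s\le2 .$$
Hence $\sum_{j\in S}o_j\ge t$ before each of the $t$ steps. By Cauchy–Schwarz,
$$V:=\sum_{s\in S}\frac{o_s}{e_s}\ge\sum_{s\in S}\frac{o_s^2}{e_s}\ge\frac{t^2}{E_S}.$$
Suppose we choose $s\in S$ with probability $o_s/(e_sV)$. The expected charge is at most $\sum_{s\in S}a_s/V\le7E_S/(2t)$. The expected change in $E_S$ is
$$\frac1V\sum_{s\in S:\,o_s>0}\Big(-o_s+\sum_{j\in S\setminus\{s\}}P_{sj}\Big)\le0,$$
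because $\sum_{s\ne j}P_{sj}=o_j$. With $k$ steps remaining, the quantity
$$(\text{charge so far in Stage 3})+\frac{7k}{2t}E_S$$
therefore does not increase in expectation. At each step, choose the state with $o_s>0$ that minimizes its new value. The quantity then never increases. It starts at $\frac72E_S$ and ends as the total charge. $\square$

At most $r$ states survive. By Claims 3, 5 and 6 and by (9), the total charge is at most
$$E+130\ell E+9555\ell E\le10^4\ell E .$$
Each state is frozen at most once and eliminated at most once. The values of $P,a,e$ are given by Schur complement formulas in the initial data, or in the rescaled data during Stage 3, so their bit lengths are polynomial. This proves Theorem 3.2 and completes the proof of Theorem 3.1. $\blacksquare$

### 3.3 Fraction of Columns Extracted

The experiments in [20] also measure the fraction of basis columns recovered. For this we add a conditioning hypothesis.

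**COROLLARY 3.3.** *In the setting of Theorem 3.1, suppose that $\|w_k\|=1$ for all $k$ and that $W$ has a left inverse $Y$ with $\|Yv\|\le\gamma\|v\|$ for all $v$. Let $\bar\epsilon=\|N\|_{1,1}/n$ and $0<\eta\le1$. Then all but a fraction $O(\gamma L^3\log(2L)\,\bar\epsilon/\eta)$ of the columns of $W$ lie within $\eta$ of averages $z_s$ with distinct indices $s\in K$.*

For fixed $L,\gamma,\eta$, a small constant *average* noise thus permits 90% recovery to accuracy $\eta$, whatever $m,n,r$ are.

*Proof:* Write $z_s=W\bar h_s+\bar n_s$, where the bars denote averages over $B_s$. Disjointness gives $\sum_s\|\bar n_s\|\le\|N\|_{1,1}/q$. Let $\Delta_k$ be the distance from $w_k$ to the convex hull of $\{z_s:s\in K\}$. Restricting the second bound of Claim 2 to the columns in $J$ gives
$$\sum_k\Delta_k=O(L^2\log2L)\,\|N\|_{1,1}/p .$$
For each $k$, some $s(k)\in K$ has $(Yz_{s(k)})_k\ge1-\gamma\Delta_k$. Put $u_k=1-(\bar h_{s(k)})_k\ge0$. Then $u_k\le\gamma\Delta_k+|(Y\bar n_{s(k)})_k|$, and so
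$$\sum_ku_k\le\gamma\sum_k\Delta_k+\gamma\sum_s\|\bar n_s\|.$$
The indices $k$ with $u_k\le\eta/4$ have distinct $s(k)$, and $\|w_k-z_{s(k)}\|\le2u_k+\|\bar n_{s(k)}\|$. At most $4\sum_ku_k/\eta$ indices have $u_k>\eta/4$. At most $2\|N\|_{1,1}/(q\eta)$ of the others have $\|\bar n_{s(k)}\|>\eta/2$. The result follows from $\gamma\ge1$ and $n\le Lpr$. $\square$

### 3.4 Unequal Loads

The load ratio compares the largest load with the smallest number of pure copies. If extra columns are allowed, a separate comparison for each basis column is enough. This is much easier, and follows from the adaptive sampling argument of [1] applied to a sampling rule like that of [16].

**PROPOSITION 3.4.** *Suppose Assumption-1 holds and each $w_k$ has $p_k\ge\max\{1,\sum_jh_{kj}/L\}$ pure copies. Start from any column. Draw $\lceil32Lr\rceil$ further columns, each with probability proportional to its distance from the convex hull of those already chosen, stopping if all distances vanish. With probability at least $3/4$, the final error is at most $10L\|N\|_{1,1}$.*

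*Proof:* Let $\nu_k$ be the mean noise of the $p_k$ copies, and let $\Delta_k$ be the distance from $w_k$ to the current hull. Call $k$ settled if $\Delta_k\le4\nu_k$. A settled index stays settled. Let $\Gamma$ be the sum of $p_k\Delta_k$ over the unsettled indices. The current error $\Phi$ satisfies
$$\Phi\le\|N\|_{1,1}+L\sum_kp_k\Delta_k\le L(5\|N\|_{1,1}+\Gamma).$$
If $\Phi>10L\|N\|_{1,1}$, then $\Gamma\ge\Phi/(2L)$. At least half of the copies of an unsettled $w_k$ have noise at most $2\nu_k$. Each of these is at distance at least $\Delta_k/2$ from the hull, and drawing it settles $k$. A draw thus settles a new index with probability at least $\Gamma/(4\Phi)\ge1/(8L)$. The expected number of draws needed is at most $8Lr$, and Markov's inequality finishes the proof. $\square$

## 4 LOWER BOUNDS ON MIDDLE POINTS DATA

Both lower bounds use versions of the middle points data from the experiments of [13, 20]. The first holds regardless of running time.

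**PROPOSITION 4.1.** *For every $r\ge4$ and $p\ge1$ there is a non-negative instance satisfying Assumptions 1 and 2, with $L=(r+1)/2$ and $N\neq0$, on which any $r$ columns and any $\hat H\ge0$ give error at least $(L-2)\|N\|_{1,1}$.*

*Proof:* Let $W=I_r$. Let $H$ contain $p$ copies of each $\delta_k$ and of each middle point $(\delta_k+\delta_l)/2$, $k<l$. The noise moves each pure column to an adjacent middle point, so $\|N\|_{1,1}=rp$.

Any $r$ columns omit at least $r(r-3)/2$ middle points. For an omitted pair $\{k,l\}$, take the vector equal to $1$ at $k,l$ and $-1$ elsewhere. Its inner product is $1$ with that middle point and at most $0$ with every selected column. Each of the $p$ copies therefore has error at least 1. $\square$

When $N_J=0$, some $r$ columns have error at most $\|N\|_{1,1}$. The next result shows that the factor $O(L\log2L)$ in (3) is nevertheless nearly the best that can be computed.

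**THEOREM 4.2.** *Fix $c>0$ and $0<\epsilon<1$. Unless P = NP, no polynomial-time algorithm finds at most $r$ columns with error at most $cL^{1-\epsilon}\|N\|_{1,1}$ on all non-negative instances satisfying Assumptions 1 and 2 with $p=1$ and $N_J=0$.*

*Proof:* We reduce from Exact Cover by 3-Sets [9]: given $\mu$ triples in a universe of $3k$ elements, decide whether $k$ of them cover it.

Index the rows by $d=2k+3$ disjoint copies of the universe, and let $u_g$ be the uniform distribution on copy $g$. For every copy and every triple, include the uniform distribution on that triple as a column. Also include each middle point $(u_g+u_{g'})/2$, $g<g'$, repeated $D$ times. Put $r=dk$ and $L=n\le d^2\mu D$.

Suppose a cover exists. Take its triples in all copies as $W$. The middle points are represented exactly, and each other triple can be represented with noise at most 2. Thus the assumptions hold with $N_J=0$ and $\|N\|_{1,1}\le2d\mu$. The algorithm must return error at most $2cd\mu(d^2\mu D)^{1-\epsilon}$.

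Suppose no cover exists, and consider any selection of at most $r$ columns. Call a copy *poor* if at most $k$ of its triples are selected. We claim that some poor copy $g$ has an unselected middle point $(u_g+u_{g'})/2$. Otherwise, assign each selected triple to its copy and half of each selected middle point to each of its two copies. Every copy then receives at least $k+1$, which contradicts $r=dk$.

The selected triples of $g$ miss some element. Define $y$ to be $1$ at this element, $0$ elsewhere on copies $g$ and $g'$, and $-1/(3k)$ on all other copies. Then $\|y\|_\infty=1$. The inner product of $y$ is at most $0$ with every selected column, and it is $1/(6k)$ with $(u_g+u_{g'})/2$. The error is therefore at least $D/(6k)$.

A polynomially bounded $D$ with $D^\epsilon>12ckd^3\mu^2$ separates the two cases. $\square$

## 5 CONCLUSIONS AND FUTURE WORK

For normalized separable models with bounded load ratio, $r$ columns with error proportional to the total noise can be found in polynomial time, for every basis matrix $W$. Near-duplicate columns, a source of difficulty for LP (1), are what keeps the load ratio small.

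Three questions remain. For noise on the pure columns, the best polynomial-time factor lies between order $L$ and order $L^2\log 2L$. Under the weaker hypothesis of Proposition 3.4, we have a guarantee only with extra columns. Finally, our constants are large and we have run no experiments, so the practical performance of Algorithm 1 is untested.
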